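\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\einf}{ess\,inf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tn}{\mathcal{T}_{\mathrm{nn}}}
\newcommand{\Ts}{\mathcal{T}_{\mathrm{sa}}}

\title{Borell--Brascamp--Lieb inequality with finitely many output points}
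\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Satomi's Borell--Brascamp--Lieb inequality compares $m$ input functions with $m$ output functions, all the outputs being evaluated at one weighted average of the input points.
We extend it so that each output function has its own evaluation point.

Let $A$ be an irreducible stochastic $m\times m$ matrix, and put $M_p^A(a)\coloneqq\rho(\diag(a^p)A)^{1/p}$, where $\rho$ is the spectral radius and the powers $0,\pm\infty$ are understood as limits.
For nonnegative functions $f_i,g_i$ on $\R^d$ with finite positive integrals and for $-\infty\le p\le 1/d$, we prove
\[
\einf_{x} M_p^A\left(\frac{g_1((Ax)_1)}{f_1(x_1)},\dots,\frac{g_m((Ax)_m)}{f_m(x_m)}\right)
\le M_{p/(1-dp)}^A\left(\frac{\|g_1\|_1}{\|f_1\|_1},\dots,\frac{\|g_m\|_1}{\|f_m\|_1}\right),
\]
where $x$ ranges over the points with all $f_i(x_i)>0$.
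The bound is optimal for every such $A$ and $p$ and all prescribed ratios of the integrals.
Satomi's theorem is the case in which $A$ has rank one.

This follows from a theorem for arbitrary continuous, monotone, homogeneous functions of the ratios, which also covers a class of self-adjoint operators with signed or matrix coefficients.
In particular, Satomi's inequality keeps its original weighted power means for every operator that fixes the constant tuples and is self-adjoint and positive semidefinite for the weighted inner product.
The same theorem contains the Pr\'ekopa--Leindler inequality of Cordero-Erausquin--Maurey for finite families.
\end{abstract}

\section{Introduction}

The Borell--Brascamp--Lieb inequality \cite{Bor75,BL76a} turns a pointwise bound between input functions $f_1,\dots,f_m$ and an output function $g$ into a bound between their integrals.
It has been extended to several output functions in two directions.
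Cordero-Erausquin--Maurey \cite{CM17} evaluate the outputs at different linear combinations of the input points, but treat only geometric means.
Satomi \cite{Sat26} treats the whole range of power means, but evaluates all the outputs at the same point.
Our main theorem (Theorem~\ref{thm:main}) allows different output points and general means at the same time, for two classes of linear operators.

We begin with Satomi's result.
A \emph{weight} is a tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ of positive numbers with sum $1$.
We write $z_\lambda(x)\coloneqq\sum_i\lambda_ix_i$ and $M_p^\lambda(a)\coloneqq(\sum_i\lambda_ia_i^p)^{1/p}$, the latter being extended continuously to $-\infty\le p\le\infty$ and $a\in\R_{\ge0}^m$.
For $-\infty\le p\le1/d$, we put $Q_d(p)\coloneqq p/(1-dp)$, with $Q_d(-\infty)=-1/d$ and $Q_d(1/d)=\infty$.
Given input functions $f_1,\dots,f_m$, we always write
\[
S\coloneqq\{x=(x_1,\dots,x_m)\mid f_i(x_i)>0\text{ for every }i\}.
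\]

\begin{fact}[Satomi {\cite[Theorem 1.3]{Sat26}}]
\label{fact:Satomi}
Let $f_i,g_i\colon\R^d\to\R_{\ge0}$ be integrable with $\|f_i\|_1>0$ for $i=1,\dots,m$.
For a weight $\lambda$ and $-\infty\le p\le1/d$, one has
\[
\einf_{x\in S}M_p^\lambda\left(\frac{g_1(z_\lambda(x))}{f_1(x_1)},\dots,\frac{g_m(z_\lambda(x))}{f_m(x_m)}\right)
\le M_{Q_d(p)}^\lambda\left(\frac{\|g_1\|_1}{\|f_1\|_1},\dots,\frac{\|g_m\|_1}{\|f_m\|_1}\right).
\]
\end{fact}

The case $g_1=\dots=g_m$ is the classical Borell--Brascamp--Lieb inequality.

To let the output points vary, we put $E\coloneqq\R^{d_1}\times\dots\times\R^{d_m}$.
An \emph{output operator} is a linear map $A\colon E\to E$ such that each component $x\mapsto(Ax)_i\in\R^{d_i}$ is surjective.
A family of integrable functions $f_i,g_i\colon\R^{d_i}\to\R_{\ge0}$, $i=1,\dots,m$, is \emph{admissible} if all the integrals are positive.
For such a family and $x\in S$, we define vectors $r(x)$ and $b$ by
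\[
r_i(x)\coloneqq\frac{g_i((Ax)_i)}{f_i(x_i)},\qquad b_i\coloneqq\frac{\|g_i\|_1}{\|f_i\|_1}.
\]
Products, quotients, powers and inequalities of vectors in $\R^m$ are taken componentwise, and $\one\coloneqq(1,\dots,1)$.
A \emph{gauge} is a continuous function $\Phi\colon\R_{\ge0}^m\to\R_{\ge0}$ that is nondecreasing in each variable and positively homogeneous of degree one.
The quantity to be estimated is
\[
K(\Phi)\coloneqq\einf_{x\in S}\Phi(r(x)).
\]
We call a set $\T\subset\R_{>0}^m$ \emph{proper} if $\T\cap[\delta,\infty)^m$ is bounded for every $\delta>0$.

\begin{definition}[Two types of output operators]
\label{def:types}
\leavevmode
\begin{enumerate}
\item An output operator $A$ is of \emph{nonnegative type} if $d_1=\dots=d_m=d$ and $(Ax)_i=\sum_jA_{ij}x_j$ for an irreducible matrix $(A_{ij})$ with nonnegative entries, which we also denote by $A$.
Irreducibility means that for all $i,j$ the $(i,j)$ entry of $A^k$ is positive for some $k\ge1$.
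We set
\[
\Tn(A)\coloneqq\{(s/As)^d\mid s\in\R_{>0}^m\}.
\]

\item Let $A$ be an output operator that is self-adjoint for $\langle x,y\rangle_\lambda\coloneqq\sum_i\lambda_i\langle x_i,y_i\rangle$, where $\lambda$ is a weight.
For positive definite symmetric $d_i\times d_i$ matrices $H_i$, we put $Hx\coloneqq(H_1x_1,\dots,H_mx_m)$, and we write $H\succeq A$ if $\langle Hx,x\rangle_\lambda\ge\langle Ax,x\rangle_\lambda$ on $E$.
We set
\[
\Ts(A)\coloneqq\left\{\left(\frac1{\det H_1},\dots,\frac1{\det H_m}\right)\;\middle|\;H\succeq A\right\},
\]
and we say that $A$ is of \emph{self-adjoint type} if $\Ts(A)$ is proper.
\end{enumerate}
\end{definition}

In (2), properness is automatic when $A$ is positive semidefinite (Lemma~\ref{lem:Ts}).
We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Let $A$ be of nonnegative type and $\T=\Tn(A)$, or let $A$ be of self-adjoint type and $\T=\Ts(A)$.
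For every admissible family and every $\varepsilon>0$, there exists $t\in\T$ such that
\begin{equation}
\label{eq:main set}
\{x\in S\mid r(x)\le(1+\varepsilon)\,tb\}
\end{equation}
has positive measure.
Consequently, every gauge $\Phi$ satisfies
\begin{equation}
\label{eq:main}
K(\Phi)\le\sup_{t\in\T}\Phi(tb).
\end{equation}
\end{theorem}

For a stochastic matrix, that is, a nonnegative matrix with $A\one=\one$, the supremum in \eqref{eq:main} can be computed for the following means.
We denote by $\rho_A(a)$ the spectral radius of $\diag(a)A$.

\begin{definition}[Spectral power mean]
\label{def:mean}
Let $A$ be an irreducible stochastic matrix.
For $a\in\R_{>0}^m$ and $p\in\R\setminus\{0\}$, we put
\[
M_p^A(a)\coloneqq\rho_A(a^p)^{1/p},
\]
and for $p=0,\pm\infty$ we take the limit in $p$ (see Lemma~\ref{lem:mean}).
If $a\in\R_{\ge0}^m$ has a zero component, we use the same formula for $0<p<\infty$ and put $M_p^A(a)\coloneqq0$ for $p\le0$.
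\end{definition}

\begin{corollary}
\label{cor:stochastic}
Let $A$ be an irreducible stochastic matrix acting on $(\R^d)^m$.
For every admissible family and $-\infty\le p\le1/d$, one has
\begin{equation}
\label{eq:stochastic}
K(M_p^A)\le M_{Q_d(p)}^A(b).
\end{equation}
\end{corollary}

If every row of $A$ equals $\lambda$, then $(Ax)_i=z_\lambda(x)$ and $M_p^A=M_p^\lambda$.
Thus Fact~\ref{fact:Satomi} is the rank-one case of Corollary~\ref{cor:stochastic}.

\begin{example}
For the output points $(2x_1+x_2)/3$ and $(x_1+2x_2)/3$, one has
\[
\rho_A(a_1,a_2)=\frac13\left(a_1+a_2+\sqrt{a_1^2-a_1a_2+a_2^2}\right).
\]
Let $f_1,f_2,g_1,g_2$ be probability densities on $\R^d$, and put $a_i=r_i(x)^{1/d}$.
The four-function inequality \cite[Proposition 1.2]{CM17} says that $\inf\sqrt{a_1a_2}\le1$.
Corollary~\ref{cor:stochastic} gives $\einf\rho_A(a_1,a_2)\le1$, and $\rho_A(a_1,a_2)$ exceeds even the arithmetic mean unless $a_1=a_2$.
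\end{example}

For positive semidefinite operators, the coefficients may be negative or matrix-valued, and the ordinary power means can be kept.

\begin{corollary}
\label{cor:psd}
Let $\lambda$ be a weight, and let $A\colon(\R^d)^m\to(\R^d)^m$ be self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\lambda$.
Assume that $A(w,\dots,w)=(w,\dots,w)$ for all $w\in\R^d$.
For every admissible family and $-\infty\le p\le1/d$, one has
\begin{equation}
\label{eq:same means}
K(M_p^\lambda)\le M_{Q_d(p)}^\lambda(b).
\end{equation}
\end{corollary}

Here Fact~\ref{fact:Satomi} corresponds to the orthogonal projection onto the constant tuples.
Theorem~\ref{thm:main} also gives a version for geometric Brascamp--Lieb data, in which the dimensions $d_i$ may differ (Corollary~\ref{cor:BL}).
Moreover, it contains the inequality of Cordero-Erausquin--Maurey for finite families, with the hypothesis required only almost everywhere (Section~\ref{subsec:CM}).

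The bounds are optimal in the following sense.
For the nonnegative type, \eqref{eq:main} is best possible for every gauge and every prescribed $b$, and homothetic convex bodies suffice to show this.
The same holds for \eqref{eq:stochastic} (Proposition~\ref{prop:sharp nn}).
For positive semidefinite $A$, Gaussian functions show that \eqref{eq:main} is best possible for the weighted power means with $0\le p<\infty$ (Proposition~\ref{prop:sharp psd}).
For $p\neq0$, we also determine the irreducible stochastic matrices for which \eqref{eq:same means} holds (Proposition~\ref{prop:criterion}).
The spectral radius bound behind Corollary~\ref{cor:stochastic} can fail if $A$ has a negative entry (Proposition~\ref{prop:counterexample}).

Satomi's proof rests on a one-dimensional integral inequality for a function of the common output point, and no such function is available here.
Instead, we take a monotone map $T_i$ that transports the normalized $g_i$ to the normalized $f_i$, as in Barthe's proof of the Brascamp--Lieb inequalities \cite{Bar98}.
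Rather than changing variables in an integral, we solve the system
\begin{equation}
\label{eq:fixed}
x_i=T_i((Ax)_i),\qquad i=1,\dots,m.
\end{equation}
At a solution, $r_i(x)/b_i$ is the Jacobian determinant of $T_i$, and the theorem expresses the linear stability of a well-chosen solution.
For the nonnegative type we choose the least solution in dimension one and then use slice integrals.
For the self-adjoint type we choose a minimizer of a potential built from Brenier maps.

Section~\ref{sec:prelim} contains the facts about $M_p^A$, $\Tn(A)$ and $\Ts(A)$ that we need.
Section~\ref{sec:relation} deduces the corollaries and compares the main theorem with earlier work.
The main theorem is proved for regular functions in Section~\ref{sec:regular} and in general in Section~\ref{sec:general}.
Section~\ref{sec:optimal} deals with optimality, and Section~\ref{sec:extension} with unequal numbers of input and output functions.

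\section{Spectral power means and preliminaries}
\label{sec:prelim}

Section~\ref{subsec:basic} recalls properties of the spectral radius and applies them to $M_p^A$.
Section~\ref{subsec:Holder} proves a H\"older inequality for these means, and Section~\ref{subsec:sets} studies the two sets of Definition~\ref{def:types}.

\subsection{Basic properties of spectral power means}
\label{subsec:basic}

\begin{fact}[Perron--Frobenius theory {\cite[Chapter 8]{HJ13}}]
\label{fact:PF}
On nonnegative matrices, the spectral radius $\rho$ is continuous and nondecreasing in each entry.
If $J$ is nonnegative and irreducible, then $\rho(J)$ is a positive, algebraically simple eigenvalue with positive right and left eigenvectors.
If in addition $Js\le\sigma s$ for a positive vector $s$, then $\rho(J)\le\sigma$.
\end{fact}

The next lemma is a case of a theorem of Kingman \cite{Kin61}.
We include the short proof.

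\begin{lemma}
\label{lem:Kingman}
Let $A$ be nonnegative and irreducible.
For $a,a'\in\R_{>0}^m$ and $0<\theta<1$, one has
\[
\rho_A\bigl(a^{1-\theta}(a')^\theta\bigr)\le\rho_A(a)^{1-\theta}\rho_A(a')^\theta.
\]
\end{lemma}

\begin{proof}
Let $s$ and $s'$ be positive eigenvectors of $\diag(a)A$ and $\diag(a')A$ for their spectral radii, and put $s''=s^{1-\theta}(s')^\theta$.
H\"older's inequality gives $As''\le(As)^{1-\theta}(As')^\theta$.
Hence $a^{1-\theta}(a')^\theta As''\le\rho_A(a)^{1-\theta}\rho_A(a')^\theta s''$, and Fact~\ref{fact:PF} applies.
\end{proof}

\begin{lemma}
\label{lem:mean}
Let $A$ be an irreducible stochastic matrix, and let $\lambda$ be the weight with $\lambda^\top A=\lambda^\top$.
For $a\in\R_{>0}^m$, the limits in Definition~\ref{def:mean} exist, $p\mapsto M_p^A(a)$ is continuous and nondecreasing on $[-\infty,\infty]$, and $M_0^A=M_0^\lambda$.
Moreover, $M_p^A$ is a gauge for $-\infty\le p<\infty$.
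\end{lemma}

\begin{proof}
The function $\Lambda(p)\coloneqq\log\rho_A(a^p)$ is convex by Lemma~\ref{lem:Kingman}, and $\Lambda(0)=0$.
Hence $\Lambda(p)/p$ is nondecreasing.
It lies between $\min_i\log a_i$ and $\max_i\log a_i$ by the monotonicity of $\rho$, so the limits at $\pm\infty$ exist.
The first-order perturbation formula for a simple eigenvalue gives
\[
\Lambda'(0)=\lambda^\top\diag(\log a)A\one=\sum_i\lambda_i\log a_i,
\]
which identifies the limit at $0$.

Each $M_p^A$ is nondecreasing and homogeneous on $\R_{>0}^m$, and therefore continuous there.
Continuity at the boundary follows from that of $\rho$ when $0<p<\infty$, and from $0\le M_p^A\le M_0^\lambda$ when $p\le0$.
\end{proof}

Let $A_\lambda$ be the matrix all of whose rows equal a weight $\lambda$.
Then $\diag(a)A_\lambda$ has rank at most one and trace $\sum_i\lambda_ia_i$, so $M_p^{A_\lambda}=M_p^\lambda$.

\subsection{H\"older inequality for spectral power means}
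\label{subsec:Holder}

\begin{lemma}
\label{lem:Holder}
Let $A$ be an irreducible stochastic matrix.
For $t,b\in\R_{>0}^m$ and $-\infty\le p\le1/d$, one has
\[
M_p^A(tb)\le M_{1/d}^A(t)\,M_{Q_d(p)}^A(b).
\]
In particular, the same inequality holds for the means $M_p^\lambda$.
\end{lemma}

\begin{proof}
Put $q=Q_d(p)$.
If $0<p<1/d$, then $(tb)^p=(t^{1/d})^{dp}(b^q)^{1-dp}$, and Lemma~\ref{lem:Kingman} gives
\[
\rho_A((tb)^p)\le\rho_A(t^{1/d})^{dp}\rho_A(b^q)^{1-dp}.
\]
We raise this to the power $1/p$.

If $-\infty<p<0$, we put $\theta=1/(1-dp)\in(0,1)$.
Then $b^q=(t^{1/d})^{1-\theta}((tb)^p)^\theta$, and hence
\[
\rho_A(b^q)\le\rho_A(t^{1/d})^{1-\theta}\rho_A((tb)^p)^\theta.
\]
Since $q<0$, $(1-\theta)/q=-d$ and $\theta/q=1/p$, raising this to the power $1/q$ gives $M_q^A(b)\ge M_p^A(tb)/M_{1/d}^A(t)$.

The cases $p=-\infty,0,1/d$ follow by continuity in $p$.
\end{proof}

\subsection{The sets $\Tn(A)$ and $\Ts(A)$}
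\label{subsec:sets}

\begin{lemma}
\label{lem:Tn}
If $A$ is of nonnegative type, then $\Tn(A)=\{t\in\R_{>0}^m\mid\rho_A(t^{1/d})=1\}$, and this set is proper.
\end{lemma}

\begin{proof}
The equation $t^{1/d}=s/As$ says that $\diag(t^{1/d})As=s$.
By Fact~\ref{fact:PF}, it has a positive solution $s$ exactly when $\rho_A(t^{1/d})=1$.

By irreducibility, every index lies on a closed path $i_0,i_1,\dots,i_k=i_0$ with all $A_{i_li_{l+1}}>0$.
Multiplying the inequalities $t_{i_l}^{1/d}\le s_{i_l}/(A_{i_li_{l+1}}s_{i_{l+1}})$, we get
\[
\prod_{l=0}^{k-1}t_{i_l}^{1/d}\le\prod_{l=0}^{k-1}A_{i_li_{l+1}}^{-1}.
\]
Thus a positive lower bound for all components of $t$ gives an upper bound for each of them.
\end{proof}

\begin{lemma}
\label{lem:Ts}
Let $A$ be an output operator that is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\lambda$.
\begin{enumerate}
\item The set $\Ts(A)$ is bounded. In particular, $A$ is of self-adjoint type.
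\item Suppose that $P_i\colon\R^n\to\R^{d_i}$ are linear maps with $P_iP_i^\top=I$, and that $A$ fixes $(P_1w,\dots,P_mw)$ for every $w\in\R^n$.
Then every $t\in\Ts(A)$ satisfies
\[
\sum_{i=1}^m\lambda_id_it_i^{1/d_i}\le\sum_{i=1}^m\lambda_id_i.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $A_{ii}$ be the $i$th diagonal block of $A$.
Suppose that $x_j=0$ for $j\neq i$ and that $\langle Ax,x\rangle_\lambda=0$.
Then $Ax=0$, so $\langle x_i,(Ay)_i\rangle=0$ for all $y\in E$, and surjectivity gives $x_i=0$.
Thus $A_{ii}$ is positive definite.
If $H\succeq A$, then $H_i-A_{ii}$ is positive semidefinite, and hence $1/\det H_i\le1/\det A_{ii}$.

(2) Let $H\succeq A$, $\xi=(P_1w,\dots,P_mw)$ and $y=H^{-1}\xi$.
Since $A\xi=\xi$, we have
\[
0\le\langle A(y-\xi),y-\xi\rangle_\lambda
\le\langle Hy,y\rangle_\lambda-2\langle\xi,y\rangle_\lambda+\langle\xi,\xi\rangle_\lambda
=\langle\xi,\xi\rangle_\lambda-\langle H^{-1}\xi,\xi\rangle_\lambda.
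\]
Summing over $w$ in an orthonormal basis of $\R^n$ gives $\sum_i\lambda_i\tr H_i^{-1}\le\sum_i\lambda_id_i$.
Finally, $\tr H_i^{-1}\ge d_i(\det H_i)^{-1/d_i}$ by the arithmetic-geometric mean inequality.
\end{proof}

\section{Relation of the main theorem to earlier inequalities}
\label{sec:relation}

Throughout this section we take Theorem~\ref{thm:main} as given; its proof does not use this section.
Section~\ref{subsec:corollaries} deduces the two corollaries and Fact~\ref{fact:Satomi}.
Section~\ref{subsec:BL} concerns Brascamp--Lieb inequalities, and Section~\ref{subsec:CM} the inequality of Cordero-Erausquin--Maurey.
From now on, $\gamma(y)\coloneqq e^{-\pi|y|^2}$, which has integral $1$ in every dimension.

\subsection{Power means and the common output point}
\label{subsec:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:stochastic}]
By Lemma~\ref{lem:Tn}, $M_{1/d}^A(t)=1$ for $t\in\Tn(A)$.
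Hence $M_p^A(tb)\le M_{Q_d(p)}^A(b)$ by Lemma~\ref{lem:Holder}, and \eqref{eq:main} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psd}]
Since $A$ fixes the constant tuples, it is an output operator.
By Lemma~\ref{lem:Ts} with $P_i=I$, it is of self-adjoint type, and $M_{1/d}^\lambda(t)\le1$ for $t\in\Ts(A)$.
We conclude by Lemma~\ref{lem:Holder} and \eqref{eq:main}.
\end{proof}

Either corollary with $A=A_\lambda$ gives Fact~\ref{fact:Satomi} for admissible families.
If some $\|g_i\|_1$ vanishes, we replace every $g_i$ by $g_i+\delta\gamma$ and let $\delta\downarrow0$.

\subsection{Brascamp--Lieb and forward--reverse Brascamp--Lieb inequalities}
\label{subsec:BL}

\begin{corollary}
\label{cor:BL}
Let $c_i>0$, and let $P_i\colon\R^n\to\R^{d_i}$ be linear maps with $P_iP_i^\top=I$ and $\sum_ic_iP_i^\top P_i=I$.
Put $z(x)\coloneqq\sum_ic_iP_i^\top x_i$.
For probability densities $f_i,g_i$ on $\R^{d_i}$, one has
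\begin{equation}
\label{eq:BL}
\einf_{x\in S}\sum_{i=1}^m\frac{c_id_i}{n}\left(\frac{g_i(P_iz(x))}{f_i(x_i)}\right)^{1/d_i}\le1.
\end{equation}
\end{corollary}

\begin{proof}
Put $(Ax)_i=P_iz(x)$, $c=\sum_ic_i$ and $\lambda_i=c_i/c$.
Then $\langle Ax,y\rangle_\lambda=\langle z(x),z(y)\rangle/c$, and $A$ fixes every $(P_1w,\dots,P_mw)$.
So $A$ satisfies the assumptions of Lemma~\ref{lem:Ts}~(2).
Taking traces gives $\sum_ic_id_i=n$.
Therefore the sum in \eqref{eq:BL} is at most $1+\varepsilon$ on the set \eqref{eq:main set}.
\end{proof}

Chaining the geometric Brascamp--Lieb inequality with Barthe's reverse inequality (see \cite{BL76b,Bar98}) gives $\inf_x\prod_ir_i(x)^{c_i/n}\le1$.
The inequality \eqref{eq:BL} replaces this geometric mean by the corresponding arithmetic mean.

More generally, the forward--reverse Brascamp--Lieb inequality \cite{LCCV18,CL21} gives the best bound for $\inf_xM_0^\mu(r(x))$ for each fixed weight $\mu$.
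A power mean with $p<0$ is an infimum of multiples of geometric means, so negative powers can be approached in this way as well.
For $p>0$, however, the mean is a supremum of such multiples, and one needs a point $x$ that serves all weights $\mu$ at once.
This is what \eqref{eq:main set} provides.
We know of no earlier version of Fact~\ref{fact:Satomi} with distinct output points and $p>0$.

\subsection{The inequality of Cordero-Erausquin--Maurey}
\label{subsec:CM}

In our notation, their result for finite families reads as follows.

\begin{fact}[Cordero-Erausquin--Maurey {\cite[Theorem 1.6]{CM17}}]
\label{fact:CM}
Let $\lambda$ and $\mu$ be weights with $m$ and $n$ components.
Let $B\colon(\R^d)^m\to(\R^d)^n$ be linear, with $\langle Bx,Bx\rangle_\mu\le\langle x,x\rangle_\lambda$ for all $x$ and $B(w,\dots,w)=(w,\dots,w)$ for all $w\in\R^d$.
For nonnegative Borel functions $f_i,g_j$ with finite positive integrals, one has
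\begin{equation}
\label{eq:CM}
\inf_{x\in S}\frac{\prod_jg_j((Bx)_j)^{\mu_j}}{\prod_if_i(x_i)^{\lambda_i}}\le\frac{\prod_j\|g_j\|_1^{\mu_j}}{\prod_i\|f_i\|_1^{\lambda_i}}.
\end{equation}
\end{fact}

The proof in \cite{CM17} is stochastic.
Madiman--Melbourne--Roberto \cite{MMR25} gave a transport proof of the four-function case and extended it to nonlinear output points, keeping the products.
We show that Theorem~\ref{thm:main} implies \eqref{eq:CM} with the essential infimum.
The idea of treating $B$ together with its adjoint comes from the duality in \cite{Bar98,CL21}.

Let $B^*$ be the adjoint for the weighted inner products, and write $\mathbf w$ for a constant tuple $(w,\dots,w)$ of either length.
Since $B^*$ is a contraction and $\langle B^*\mathbf w,\mathbf w\rangle_\lambda=|w|^2$, we have $B^*\mathbf w=\mathbf w$.
Hence
\[
A(x,y)\coloneqq(B^*y,Bx)
\]
is an output operator on $(\R^d)^{m+n}$, self-adjoint for the weight $\nu=(\lambda/2,\mu/2)$.

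Suppose that $(H,H')\succeq A$, and put $G=(H')^{-1}$.
Testing with $y=GBx$ gives $\langle Hx,x\rangle_\lambda\ge\langle GBx,Bx\rangle_\mu$.
For $\sigma\ge0$, we use $\langle x,\mathbf w\rangle_\lambda=\langle Bx,\mathbf w\rangle_\mu$ and the contraction property to get
\begin{align*}
\langle(H+\sigma I)^{-1}\mathbf w,\mathbf w\rangle_\lambda
&=\sup_x\bigl(2\langle x,\mathbf w\rangle_\lambda-\langle(H+\sigma I)x,x\rangle_\lambda\bigr)\\
&\le\sup_x\bigl(2\langle Bx,\mathbf w\rangle_\mu-\langle(G+\sigma I)Bx,Bx\rangle_\mu\bigr)
\le\langle(G+\sigma I)^{-1}\mathbf w,\mathbf w\rangle_\mu.
\end{align*}
Summing over $w$ in an orthonormal basis, we see that
\[
\sigma\mapsto\sum_i\lambda_i\log\det(H_i+\sigma I)-\sum_j\mu_j\log\det(G_j+\sigma I)
\]
has nonpositive derivative.
It tends to $0$ at infinity, so it is nonnegative at $0$.
This means that $M_0^\nu(t)\le1$ on $\Ts(A)$.
In particular, $\Ts(A)$ is proper.

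We apply \eqref{eq:main} with $\Phi=M_0^\nu$, the inputs $(f_1,\dots,f_m,\gamma,\dots,\gamma)$, and the outputs $(\gamma,\dots,\gamma,g_1,\dots,g_n)$.
After squaring, we obtain
\[
\einf_{x\in S,\ y}\ \frac{\prod_jg_j((Bx)_j)^{\mu_j}}{\prod_if_i(x_i)^{\lambda_i}}\,
e^{\pi(\langle y,y\rangle_\mu-\langle B^*y,B^*y\rangle_\lambda)}
\le\frac{\prod_j\|g_j\|_1^{\mu_j}}{\prod_i\|f_i\|_1^{\lambda_i}}.
\]
The exponential factor is at least $1$, so \eqref{eq:CM} holds with the essential infimum.
The three results are summarized in Table~\ref{tab:comparison}.

\begin{table}[htbp]
\centering
\caption{Three inequalities with several output functions}
\label{tab:comparison}
\medskip
\small
\begin{tabular}{|p{0.14\linewidth}||p{0.22\linewidth}|p{0.22\linewidth}|p{0.27\linewidth}|}
\hline
& Fact~\ref{fact:CM} & Fact~\ref{fact:Satomi} & Theorem~\ref{thm:main}\\
\hline\hline
Output points & Contraction fixing constant tuples & One common point & Nonnegative or self-adjoint type\\
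\hline
Means & Geometric & $M_p^\lambda$, $p\le1/d$ & All gauges\\
\hline
Hypothesis & Everywhere & Almost everywhere & Almost everywhere\\
\hline
Method & Stochastic & Minimum-type inequality, slices & Fixed points of transport maps\\
\hline
\end{tabular}
\end{table}

\section{Proof of the main theorem for regular functions}
\label{sec:regular}

We call an admissible family \emph{regular} if, for some $\ell>0$,
\[
f_i=u_i\chi_{\Omega_i},\qquad g_i=v_i\gamma,\qquad\Omega_i\coloneqq(-\ell,\ell)^{d_i},
\]
where $\chi$ denotes the indicator function and $u_i,v_i$ are Lipschitz functions on $\R^{d_i}$ bounded above and below by positive constants.
Then $S=\Omega_1\times\dots\times\Omega_m$.
The goal of this section is the following statement.

\begin{proposition}
\label{prop:regular}
Let $A$ and $\T$ be as in Theorem~\ref{thm:main}.
For every regular family, there exist $x\in S$ and $t\in\T$ with $r(x)\le tb$.
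\end{proposition}

Sections~\ref{subsec:one} and \ref{subsec:slices} treat the nonnegative type, and Section~\ref{subsec:sa} treats the self-adjoint type.

\subsection{Nonnegative type in dimension one}
\label{subsec:one}

We use the least fixed point of an order-preserving map \cite{Tar55}.
That such a point cannot be linearly unstable is a familiar principle in the theory of monotone iteration; see \cite{Ama76}.

\begin{lemma}
\label{lem:one}
Let $A$ be of nonnegative type with $d=1$.
For every regular family, there exists $x\in S$ with $\rho_A(r(x)/b)\le1$.
\end{lemma}

\begin{proof}
Define $T_i\colon\R\to(-\ell,\ell)$ by
\[
\frac1{\|f_i\|_1}\int_{-\ell}^{T_i(y)}f_i=\frac1{\|g_i\|_1}\int_{-\infty}^yg_i.
\]
Then $T_i$ is increasing and of class $C^1$, and $T_i'(y)=g_i(y)/(b_if_i(T_i(y)))$.
Since $A$ is nonnegative, the $C^1$ map
\[
\Gamma\colon\R^m\to S,\qquad\Gamma(y)\coloneqq\bigl(T_1((Ay)_1),\dots,T_m((Ay)_m)\bigr)
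\]
preserves the componentwise order.

Put $x^{(0)}=-\ell\one$ and $x^{(k+1)}=\Gamma(x^{(k)})$.
Since $x^{(0)}\le x^{(1)}$, this bounded sequence is nondecreasing.
Its limit $x$ satisfies $x=\Gamma(x)\in S$.
If $\Gamma(y)\le y$, then $x^{(0)}\le y$, and by induction $x^{(k)}\le y$ for all $k$.
Hence
\begin{equation}
\label{eq:least}
\Gamma(y)\le y\quad\Longrightarrow\quad x\le y.
\end{equation}

Since $T_i((Ax)_i)=x_i$, the Jacobian matrix of $\Gamma$ at $x$ is $\diag(r(x)/b)A$.
Let $\sigma$ be its spectral radius and $s$ a corresponding positive eigenvector.
Then
\[
\Gamma(x-\theta s)=x-\theta\sigma s+o(\theta)\qquad(\theta\downarrow0).
\]
If $\sigma>1$, then $y=x-\theta s$ satisfies $\Gamma(y)\le y$ for small $\theta>0$, contrary to \eqref{eq:least}.
Thus $\sigma\le1$.
\end{proof}

\subsection{Nonnegative type in higher dimensions using slice integrals}
\label{subsec:slices}

We follow the usual induction on the dimension, as in \cite{BL76a,Sat26}.
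Lemma~\ref{lem:Kingman} combines the two estimates that arise.

\begin{lemma}
\label{lem:slices}
Let $A$ be of nonnegative type.
For every regular family on $\R^d$, there exists $x\in S$ with $\rho_A((r(x)/b)^{1/d})\le1$.
\end{lemma}

\begin{proof}
The case $d=1$ is Lemma~\ref{lem:one}.
Let $d\ge2$, and assume the claim in dimension $d-1$.
The slice integrals
\[
F_i(\tau)\coloneqq\int_{\R^{d-1}}f_i(\zeta,\tau)\,d\zeta,\qquad G_i(\tau)\coloneqq\int_{\R^{d-1}}g_i(\zeta,\tau)\,d\zeta
\]
form a regular family on $\R$ with the same vector $b$.
By Lemma~\ref{lem:one}, there is $\eta\in(-\ell,\ell)^m$ such that
\[
\rho_A(b'/b)\le1,\qquad\text{where }b_i'\coloneqq\frac{G_i((A\eta)_i)}{F_i(\eta_i)}.
\]
The slices $f_i(\cdot,\eta_i)$ and $g_i(\cdot,(A\eta)_i)$ form a regular family on $\R^{d-1}$, and the ratios of their integrals are the $b_i'$.
The induction hypothesis gives a point $\xi=(\xi_1,\dots,\xi_m)$ for this family.
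Put $x_i=(\xi_i,\eta_i)$.
Then $x\in S$ and $(Ax)_i=((A\xi)_i,(A\eta)_i)$, so
\[
\rho_A\bigl((r(x)/b')^{1/(d-1)}\bigr)\le1.
\]
Since
\[
(r(x)/b)^{1/d}=\bigl((r(x)/b')^{1/(d-1)}\bigr)^{1-1/d}\,(b'/b)^{1/d},
\]
Lemma~\ref{lem:Kingman} completes the induction.
\end{proof}

Take $x$ as in Lemma~\ref{lem:slices}, and let $s$ be a positive eigenvector of $\diag((r(x)/b)^{1/d})A$ for its spectral radius.
Then $(r(x)/b)^{1/d}As\le s$, that is, $r(x)\le(s/As)^db$.
This proves Proposition~\ref{prop:regular} for the nonnegative type.

\subsection{Self-adjoint type}
\label{subsec:sa}

We need the monotone transport map of Brenier \cite{Bre91} and McCann \cite{McC95}, together with Caffarelli's regularity theory \cite{Caf92} in the following form; see also \cite{ADM99}.

\begin{fact}[{\cite[Theorem 1]{CF19}}]
\label{fact:Brenier}
Let $g$ be a positive, locally Lipschitz probability density on $\R^n$.
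Let $f$ be a Lipschitz probability density on a bounded open convex set $\Omega\subset\R^n$, bounded below by a positive constant.
Then there is a convex function $\varphi\in C^2(\R^n)$ such that $\nabla\varphi$ is a $C^1$ diffeomorphism from $\R^n$ onto $\Omega$ and
\[
g(y)=f(\nabla\varphi(y))\det D^2\varphi(y)\qquad\text{for all }y\in\R^n.
\]
\end{fact}

The cited theorem is stated for $n\ge2$.
For $n=1$, one takes a primitive of the increasing map used in the proof of Lemma~\ref{lem:one}.

\begin{proof}[Proof of Proposition~\ref{prop:regular} for the self-adjoint type]
Let $\varphi_i$ be given by Fact~\ref{fact:Brenier} for $g_i/\|g_i\|_1$ and $f_i/\|f_i\|_1$, and let $\psi_i$ be its Legendre transform.
Then $\psi_i$ is convex and lower semicontinuous, and equals $\infty$ outside $\overline{\Omega_i}$.
On $\Omega_i$ it is of class $C^2$, with $\nabla\psi_i=(\nabla\varphi_i)^{-1}$.
The function
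\[
\Theta(y)\coloneqq\sum_{i=1}^m\lambda_i\psi_i(y_i)-\frac12\langle Ay,y\rangle_\lambda
\]
is lower semicontinuous, finite on $S$, and infinite outside the compact set $\overline S$.
It therefore attains a finite minimum over $E$ at some point $x$.

We first show that $x$ solves \eqref{eq:fixed} with $T_i=\nabla\varphi_i$.
For $y\in E$ with $\Theta(y)<\infty$ and $0<\theta<1$, the convexity of $\psi_i$ and the self-adjointness of $A$ give
\[
0\le\frac{\Theta(x+\theta(y-x))-\Theta(x)}{\theta}
\le\sum_i\lambda_i\bigl(\psi_i(y_i)-\psi_i(x_i)-\langle(Ax)_i,y_i-x_i\rangle\bigr)+O(\theta).
\]
We let $\theta\downarrow0$ and vary one component of $y$ at a time.
This shows that $(Ax)_i$ is a subgradient of $\psi_i$ at $x_i$, or equivalently that $x_i=\nabla\varphi_i((Ax)_i)$.
In particular, $x$ lies in the open set $S$.

Thus $\Theta$ is of class $C^2$ near $x$.
The matrices
\[
H_i\coloneqq D^2\psi_i(x_i)=\bigl(D^2\varphi_i((Ax)_i)\bigr)^{-1}
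\]
are positive definite, and the second-order condition at the minimum is exactly $H\succeq A$.
Finally, Fact~\ref{fact:Brenier} gives
\[
\frac{r_i(x)}{b_i}=\det D^2\varphi_i((Ax)_i)=\frac1{\det H_i}.
\]
Hence $r(x)=tb$ with $t\in\Ts(A)$.
\end{proof}

\section{Proof of the main theorem for integrable functions}
\label{sec:general}

Proposition~\ref{prop:regular} produces a single point, whereas Theorem~\ref{thm:main} requires a set of positive measure.
We bridge this gap by an approximation that forces the limiting point to be a Lebesgue point of every function involved.
Here $y$ is a Lebesgue point of $h$ if the average of $|h-h(y)|$ over the ball of radius $\tau$ about $y$ tends to $0$ as $\tau\downarrow0$.

\begin{lemma}
\label{lem:Lebesgue}
Let $L\colon E\to\R^n$ be linear and surjective, and let $h$ be locally integrable on $\R^n$.
If $Lx$ is a Lebesgue point of $h$, then $x$ is a Lebesgue point of $h\circ L$.
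\end{lemma}

\begin{proof}
We apply Fubini's theorem on $E=\ker L\oplus(\ker L)^\perp$ and change variables in the second factor.
With a constant $C$ depending only on $L$, this gives
\[
\tau^{-\dim E}\int_{|x'-x|<\tau}|h(Lx')-h(Lx)|\,dx'
\le C\tau^{-n}\int_{|y-Lx|<\|L\|\tau}|h(y)-h(Lx)|\,dy.
\]
The right-hand side tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\T$ is proper, by Lemma~\ref{lem:Tn} or by definition.
Fix an admissible family and $\varepsilon>0$.

\emph{Step 1: semicontinuous functions.}
Let $0<\delta<1$.
By Lusin's theorem and the Lebesgue differentiation theorem, there is a compact set $C_i$ of Lebesgue points of $f_i$ such that $f_i|_{C_i}$ is positive and continuous and $\int_{C_i}f_i\ge\|f_i\|_1-\delta$.
The function $\widetilde f_i\coloneqq f_i\chi_{C_i}$ is bounded and upper semicontinuous.

By the Vitali--Carath\'eodory theorem, there is a lower semicontinuous $h_i\colon\R^{d_i}\to[0,\infty]$ with $h_i\ge g_i$ everywhere and $\|h_i\|_1\le\|g_i\|_1+\delta$.
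Let $N_i$ be the null set of points that are not Lebesgue points of $g_i$.
Choose open sets $U_{i,1},U_{i,2},\dots$, each containing $N_i$, whose measures sum to at most $\delta$.
Then
\[
\widetilde g_i\coloneqq h_i+\delta\gamma+\sum_{k=1}^\infty\chi_{U_{i,k}}
\]
is lower semicontinuous and equals $\infty$ on $N_i$.
It satisfies $\widetilde g_i\ge g_i+\delta\gamma$ and $\|\widetilde g_i\|_1\le\|g_i\|_1+3\delta$.
We fix $\delta$ so small that $\|\widetilde f_i\|_1>0$ and
\[
\widetilde b_i\coloneqq\frac{\|\widetilde g_i\|_1}{\|\widetilde f_i\|_1}<(1+\varepsilon)b_i\qquad(i=1,\dots,m).
\]

\emph{Step 2: regular functions.}
Choose $\ell$ with $C_i\subset\Omega_i$ for all $i$.
For $k=1,2,\dots$, put
\begin{align*}
u_i^{(k)}(y)&\coloneqq\frac1k+\sup_{y'}\bigl(\widetilde f_i(y')-k|y-y'|\bigr),\\
v_i^{(k)}(y)&\coloneqq\min\left\{k,\ \inf_{y'}\left(\frac{\widetilde g_i(y')}{\gamma(y')}+k|y-y'|\right)\right\}.
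\end{align*}
These functions are Lipschitz and are bounded above and below by positive constants.
By semicontinuity, $u_i^{(k)}\downarrow\widetilde f_i$ and $v_i^{(k)}\gamma\uparrow\widetilde g_i$ at every point.
Thus $u_i^{(k)}\chi_{\Omega_i}$ and $v_i^{(k)}\gamma$ form a regular family.
Its vector $b^{(k)}$ of integral ratios tends to $\widetilde b$, by dominated and monotone convergence.

Proposition~\ref{prop:regular} gives $x^{(k)}\in\Omega_1\times\dots\times\Omega_m$ and $t^{(k)}\in\T$ such that
\begin{equation}
\label{eq:approx}
(v_i^{(j)}\gamma)\bigl((Ax^{(k)})_i\bigr)\le t_i^{(k)}b_i^{(k)}u_i^{(j)}\bigl(x_i^{(k)}\bigr)\qquad(i=1,\dots,m)
\end{equation}
holds for $j=k$.
By monotonicity in $j$, it holds for all $j\le k$.

\emph{Step 3: the limiting point.}
The sequences $x^{(k)}$ and $b^{(k)}$ are bounded.
Hence \eqref{eq:approx} with $j=1$ bounds all $t_i^{(k)}$ below by a positive constant.
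Since $\T$ is proper, the sequence $t^{(k)}$ is bounded.
Along a subsequence, $x^{(k)}\to\bar x\in E$ and $t^{(k)}\to\bar t\in\R_{>0}^m$.
Letting first $k\to\infty$ and then $j\to\infty$ in \eqref{eq:approx}, we obtain
\[
\widetilde g_i((A\bar x)_i)\le\bar t_i\,\widetilde b_i\,\widetilde f_i(\bar x_i).
\]
The left-hand side is positive, so $\bar x_i\in C_i$.
The right-hand side is finite, so $(A\bar x)_i\notin N_i$.
Moreover, $r_i(\bar x)\le\bar t_i\widetilde b_i<(1+\varepsilon)\bar t_ib_i$.
Taking $t=t^{(k)}\in\T$ for a large $k$ in the subsequence, we have
\begin{equation}
\label{eq:strict}
f_i(x_i)>0,\qquad g_i((Ax)_i)<(1+\varepsilon)t_ib_if_i(x_i)\qquad(i=1,\dots,m)
\end{equation}
at $x=\bar x$.

\emph{Step 4: positive measure.}
By Lemma~\ref{lem:Lebesgue}, $\bar x$ is a Lebesgue point of the $2m$ functions $x\mapsto f_i(x_i)$ and $x\mapsto g_i((Ax)_i)$.
Since the inequalities \eqref{eq:strict} are strict at $\bar x$, Chebyshev's inequality shows that they hold on a set of density one at $\bar x$.
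Hence \eqref{eq:main set} has positive measure.

On that set, $\Phi(r(x))\le(1+\varepsilon)\Phi(tb)$.
Therefore $K(\Phi)\le(1+\varepsilon)\sup_{t\in\T}\Phi(tb)$, and letting $\varepsilon\downarrow0$ gives \eqref{eq:main}.
\end{proof}

\section{Equality examples and optimality}
\label{sec:optimal}

Section~\ref{subsec:sharp} shows that the bounds cannot be lowered.
Section~\ref{subsec:criterion} decides when the ordinary power means can be kept for a stochastic matrix, and Section~\ref{subsec:signs} shows that a condition on the signs is needed.

\subsection{Equality examples and optimality of the bounds}
\label{subsec:sharp}

\begin{proposition}
\label{prop:sharp nn}
Let $A$ be of nonnegative type, and prescribe $b\in\R_{>0}^m$.
\begin{enumerate}
\item For every $t\in\Tn(A)$, there is an admissible family with integral ratios $b$ such that $r(x)=tb$ for all $x\in S$.
Hence, for every gauge $\Phi$, the right-hand side of \eqref{eq:main} is the supremum of $K(\Phi)$ over the admissible families with integral ratios $b$.
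\item If $A$ is stochastic and $-\infty\le p\le1/d$, then the supremum of $K(M_p^A)$ over these families is $M_{Q_d(p)}^A(b)$.
It is attained when $p<1/d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Write $t=(s/As)^d$.
For a convex body $D\subset\R^d$, put
\[
f_i\coloneqq\chi_{s_iD},\qquad g_i\coloneqq t_ib_i\,\chi_{(As)_iD}.
\]
Then $\|g_i\|_1/\|f_i\|_1=t_ib_i((As)_i/s_i)^d=b_i$.
For $x\in S$, convexity gives $(Ax)_i\in\sum_jA_{ij}s_jD=(As)_iD$, so $r(x)=tb$.

(2) Let $p<1/d$, $q=Q_d(p)$ and $M=M_q^A(b)$.
The vector $t\coloneqq(b/M)^{dq}$ satisfies $\rho_A(t^{1/d})=1$, so it lies in $\Tn(A)$.
We have $tb=M(b/M)^{1+dq}$.
If $p$ is finite and nonzero, then $p(1+dq)=q$, and hence
\[
M_p^A(tb)=M\rho_A((b/M)^q)^{1/p}=M.
\]
If $p=0$, then $tb=b$, and if $p=-\infty$, then $tb=M\one$.
So $M_p^A(tb)=M$ in these cases too, and (1) gives equality in \eqref{eq:stochastic}.

For the endpoint, we use $K(M_{1/d}^A)\ge K(M_p^A)=M_{Q_d(p)}^A(b)$ for these examples and let $p\uparrow1/d$.
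\end{proof}

\begin{proposition}
\label{prop:sharp psd}
Let $A$ be an output operator that is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\lambda$.
Let $\mu$ be a weight, $0\le p<\infty$, and $b\in\R_{>0}^m$.
Then the supremum of $K(M_p^\mu)$ over the admissible families with integral ratios $b$ equals $\sup_{t\in\Ts(A)}M_p^\mu(tb)$.
\end{proposition}

\begin{proof}
Let $H\succeq A$, $t_i=1/\det H_i$ and $a=tb$.
In view of \eqref{eq:main}, it is enough to find a family with integral ratios $b$ and $K(M_p^\mu)\ge M_p^\mu(a)$.
Let $\nu$ be the weight proportional to $\mu a^p$, and put
\[
f_i(y)\coloneqq\exp\left(-\frac{\lambda_i}{\nu_i}\langle H_iy,y\rangle\right),\qquad
g_i(y)\coloneqq a_i\exp\left(-\frac{\lambda_i}{\nu_i}\langle H_i^{-1}y,y\rangle\right).
\]
Then $\|g_i\|_1/\|f_i\|_1=a_i\det H_i=b_i$.
The self-adjoint operator $H^{-1/2}AH^{-1/2}$ has its spectrum in $[0,1]$.
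Applying it to $H^{1/2}x$ gives $\langle H^{-1}Ax,Ax\rangle_\lambda\le\langle Hx,x\rangle_\lambda$.
Since $p\ge0$, it follows that
\[
\frac{M_p^\mu(r(x))}{M_p^\mu(a)}=M_p^\nu(r(x)/a)\ge M_0^\nu(r(x)/a)
=\exp\bigl(\langle Hx,x\rangle_\lambda-\langle H^{-1}Ax,Ax\rangle_\lambda\bigr)\ge1
\]
for every $x\in E$.
\end{proof}

\subsection{Stochastic matrices for which the weighted power means can be kept}
\label{subsec:criterion}

\begin{proposition}
\label{prop:criterion}
Let $A$ be an irreducible stochastic matrix, $\lambda$ a weight, and $p\in[-\infty,1/d]\setminus\{0\}$.
Then \eqref{eq:same means} holds for all admissible families if and only if
\begin{equation}
\label{eq:FK}
\rho_A(a)\ge\sum_{i=1}^m\lambda_ia_i\qquad\text{for all }a\in\R_{>0}^m.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:Tn} and homogeneity, \eqref{eq:FK} says that $\sigma(t)\coloneqq\sum_i\lambda_it_i^{1/d}\le1$ on $\Tn(A)$.
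This implies \eqref{eq:same means} by Lemma~\ref{lem:Holder} and \eqref{eq:main}.

Conversely, assume \eqref{eq:same means}, and let $t\in\Tn(A)$.
Put $q=Q_d(p)$ and $b=t^{1/(dq)}$, with the convention $1/(\pm\infty)=0$.
Since $1/p=d+1/q$, we have $tb=t^{1/(dp)}$.
The family of Proposition~\ref{prop:sharp nn}~(1) then gives
\[
\sigma(t)^{1/p}=M_p^\lambda(tb)\le M_q^\lambda(b)=\sigma(t)^{1/q}.
\]
Hence $\sigma(t)^d\le1$.
\end{proof}

Lower bounds for $\rho_A$ of the form \eqref{eq:FK} were studied by Friedland--Karlin \cite{FK75}.
The condition fails for $A(x_1,x_2)=(x_2,x_1)$ and $\lambda=(1/2,1/2)$, since then $\rho_A(a)=\sqrt{a_1a_2}$.
Thus the assumptions of Fact~\ref{fact:CM} do not imply \eqref{eq:same means} for any $p\neq0$.
This is why the means in Corollary~\ref{cor:stochastic} depend on $A$.

\subsection{Failure of the spectral radius bound for a signed matrix}
\label{subsec:signs}

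For probability densities on $\R$ and $A$ of nonnegative type, Theorem~\ref{thm:main} and Lemma~\ref{lem:Tn} give $\einf_x\rho_A(r(x))\le1$.
This does not extend even to all symmetric orthogonal matrices.

\begin{proposition}
\label{prop:counterexample}
Let $A=\frac15\left(\begin{smallmatrix}4&3\\3&-4\end{smallmatrix}\right)$.
There are positive continuous probability densities $f_1,f_2,g_1,g_2$ on $\R$ with $\inf_{x\in\R^2}\rho_A(r(x))>1$.
\end{proposition}

\begin{proof}
Let $\phi$ be the standard normal density.
The function $\frac13\phi(\tau/3)-\phi(\tau)+3\phi(3\tau)$ is negative near $\tau=\pm1$, because $\frac13e^{-1/18}+3e^{-9/2}<e^{-1/2}$.
Take a nonzero, even, continuous function $w\ge0$ with compact support in the set where it is negative, and put $v(\tau)=w(3\tau)-w(\tau)+w(\tau/3)$.
A change of variables gives $\eta\coloneqq-\int v\phi>0$.
The function $u\coloneqq v+\eta$ is even, bounded and uniformly continuous, and it satisfies
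\begin{equation}
\label{eq:u}
\int u\phi=0,\qquad u(\tau)+u(3\tau)=w(9\tau)+w(\tau/3)+2\eta\ge2\eta.
\end{equation}

For small $\varepsilon>0$, put $f_1=f_2=\phi$ and $g_1=g_2=(1+\varepsilon u)\phi$.
Write $z=Ax$.
Since $|z|=|x|$ and $x=Az$, we have
\[
r_1=e^{\kappa}(1+\varepsilon u(z_1)),\qquad r_2=e^{-\kappa}(1+\varepsilon u(z_2)),
\]
where
\[
\kappa=\frac{x_1^2-z_1^2}2=\frac3{50}(3z_2-z_1)(3z_1+z_2).
\]
The matrix $\diag(r)A$ has determinant $-r_1r_2$ and trace $\frac45(r_1-r_2)$.
Hence its spectral radius $\sigma$ satisfies
\[
\sigma^2\ge r_1r_2,\qquad\tfrac45|r_1-r_2|=\sigma-r_1r_2/\sigma.
\]

Suppose that $\sigma\le1+\varepsilon^2$ at some $x$.
All implied constants below are independent of $x$.
Since $r_1r_2=1+O(\varepsilon)$, we get $r_1-r_2=O(\varepsilon)$, and hence $\kappa=O(\varepsilon)$.
Therefore $z_1=3z_2+O(\sqrt\varepsilon)$ or $z_2=-3z_1+O(\sqrt\varepsilon)$.
By \eqref{eq:u}, evenness and uniform continuity, $u(z_1)+u(z_2)\ge\eta$ when $\varepsilon$ is small.
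Then
\[
(1+\varepsilon^2)^2\ge r_1r_2\ge1+\varepsilon\eta-O(\varepsilon^2),
\]
which is false for small $\varepsilon$.
For such $\varepsilon$, we have $\sigma>1+\varepsilon^2$ at every $x$.
\end{proof}

\section{Extension to different numbers of input and output functions}
\label{sec:extension}

Theorem~\ref{thm:main} pairs each input function with one output function.
As in Section~\ref{subsec:CM}, auxiliary functions remove this restriction.

\begin{corollary}
\label{cor:rectangular}
Let $B=(B_{ji})$ be a nonnegative $n\times m$ matrix with row sums $1$ and no zero column, and let $\mu$ be a weight with $n$ components.
Let $\omega$ be the weight $\omega_{ji}\coloneqq\mu_jB_{ji}$, indexed by the pairs $(j,i)$ with $B_{ji}>0$.
For nonnegative functions $f_1,\dots,f_m,g_1,\dots,g_n$ on $\R^d$ with finite positive integrals and for $-\infty\le p\le1/d$, one has
\[
\einf_{x\in S}M_p^\omega\left(\left(\frac{g_j((Bx)_j)}{f_i(x_i)}\right)_{j,i}\right)
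\le M_{Q_d(p)}^\omega\left(\left(\frac{\|g_j\|_1}{\|f_i\|_1}\right)_{j,i}\right).
\]
\end{corollary}

\begin{proof}
On $(\R^d)^m\times(\R^d)^n$, define
\[
A(x,y)\coloneqq\bigl((z_\mu(y),\dots,z_\mu(y)),\,Bx\bigr).
\]
The matrix $A$ is stochastic, and it is irreducible because $B$ has no zero row or column.
For $u\in\R_{>0}^m$ and $v\in\R_{>0}^n$, the square of $\diag(u,v)A$ is block diagonal.
Each of its two blocks has rank one and trace $\sum_{j,i}\omega_{ji}v_ju_i$.
Therefore
\begin{equation}
\label{eq:square}
M_q^A(u,v)^2=M_q^\omega\bigl((v_ju_i)_{j,i}\bigr)
\end{equation}
for finite $q\neq0$.
By continuity, this holds for all $q$, and for nonnegative $u,v$ when $q<\infty$.

Let $D=[0,1]^d$.
We apply Corollary~\ref{cor:stochastic} to the inputs $(f_1,\dots,f_m,\chi_D,\dots,\chi_D)$ and the outputs $(\chi_D,\dots,\chi_D,g_1,\dots,g_n)$.
For $(x,y)\in S\times D^n$, we have $z_\mu(y)\in D$, so the pointwise ratios are $1/f_i(x_i)$ and $g_j((Bx)_j)$.
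The ratios of the integrals are $1/\|f_i\|_1$ and $\|g_j\|_1$.
Squaring \eqref{eq:stochastic} and using \eqref{eq:square} gives the claim.
\end{proof}

For $n=1$, Corollary~\ref{cor:rectangular} is the classical Borell--Brascamp--Lieb inequality.
For $p=0$, it is the almost-everywhere form of Fact~\ref{fact:CM} for the matrix $B$ and the weight $\lambda_i=\sum_j\mu_jB_{ji}$.
Equality holds when all the functions are the indicator function of one convex body, so the right-hand side cannot be multiplied by a constant less than $1$.

\end{document}
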